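# An Exact Price Switching Formula for Regular and Internalizing Traders in a Limit Order Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (2014) placed the value of mixed trading in a Brownian limit order book between two price switching values. In the same model and for the same rewards, we replace these bounds by an identity. For every internalization premium, and for the regular trader, the mixed value equals the switching value in which the premium is charged only on shares whose trade was not already certain. Allowing partial fills in lots of size $\delta$ refines the two bounds into nested bounds at distance $O(\delta)$. For the linear reward, we show that Li's upper bound is strict at positive premiums unless all the values coincide. Its error is $O(\sigma\sqrt{\log(1/\sigma)})$ as the queue volatility $\sigma$ tends to zero, and we find the optimal constant.

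## 1 Introduction

### 1.1 Overview

In event-driven models of a limit order book, such as that of Cont and de Larrard (2013), prices are moved by what happens to the best queues. Li (2014) placed an optimizing trader in a book of this kind, with Brownian queues, arrivals inside the spread and a dark pool.

When an arrival improves the best price, an *internalizing* trader may still trade at the old price by paying a premium $\epsilon$ per share. A *regular* trader may not, and we encode him by $\epsilon=\infty$. Either trader can use *mixed* strategies, which trade arbitrary amounts, or *price switching* strategies, whose ordinary orders before the terminal time remove whole price levels. Li's main result (Theorem 5.1 and Proposition 5.1 there) is
$$V^{swt}(\epsilon)\le V^{mix}(\epsilon)\le V^{swt}(0),\qquad 0\le\epsilon\le\infty. \tag{1.1}$$
This determines the mixed value when $\epsilon=0$. For other premiums it does not locate the mixed value within the interval.

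We know of no later improvement of (1.1). Recent work on internalization, such as Barzykin, Bergault and Guéant (2023) and Boyce and Neuman (2026), concerns dealer markets. Bank and Besslich (2020) study the ability to act just ahead of a jump in a different singular control problem.

Several ideas used here come from earlier work. Replicating a mixed strategy by a switching strategy is Li's Lemma 5.2, whose proof is omitted there. Approximating singular controls by impulses is classical; see Menaldi and Robin (1983). The conditional essential infimum is studied by Barron, Cardaliaguet and Jensen (2003) and Larsson (2018). Reflection at a time-dependent barrier is the standard strategy in the finite-horizon dividend problem, where the barrier has a square-root-logarithmic shape near maturity (De Angelis and Ekström, 2017).

### 1.2 This paper

Sections 2 to 4 set out the book and the control problems. Section 5 treats general rewards, and Section 6 the linear reward. There are three contributions.

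(1) An **exact formula** expresses $V^{mix}(\epsilon)$ as a supremum over price switching strategies, for all $\epsilon\in[0,\infty]$ and all of Li's rewards. It implies (1.1), characterizes equality in the upper bound, and gives the first-order term in $\epsilon$ (Theorem 5.1(1),(3)).

(2) **Convergent bounds** refine both sides of (1.1). They are impulse control problems on Li's state space with one more action on each side, a partial fill of $\delta$ shares. Their distance is $O(\delta)$ (Theorem 5.1(2)).

(3) For the **linear reward**, we estimate the errors in (1.1) (Theorem 6.1).

- In every book, the upper bound is strict at positive premiums unless all the values coincide.
- The error of the upper bound is $O(\sigma\sqrt{\log(1/\sigma)})$ as $\sigma\to0$, even for the regular trader.
- Suppose that no permitted trade in the book makes a loss and that the initial queues are at most of standard size. Then the lower bound is at least half the upper bound, up to $O(\sigma)$.

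Proposition 6.1 shows that the constants in the last two statements are optimal.

We do not treat the existence of optimal strategies or the error from discretizing the state process.

## 2 The order book dynamics

Fix a horizon $T$. The index $i\in\{a,b\}$ denotes the ask or the bid side. Prices are integers, and a *limit* is the set of orders resting at one price. The best limit on side $i$ has price $P^i(t)$ and volume $Q^i(t)>0$. Every limit behind it has volume $\Delta^i>0$. The initial values $P^a_0>P^b_0$ and $Q^a_0,Q^b_0>0$ refer to time $0-$. The spread is $S=P^a-P^b$.

There are three sources of randomness.

(1) The volume of the best limit moves by $\sigma^i\,dW^i$, where $\sigma^i>0$ and $W^i$ is a Brownian motion. A limit whose volume reaches zero is *removed*, and the next limit becomes the best.

(2) With intensity $\theta^i(S(t-))$, a limit of volume $\Delta^i$ *arrives* on side $i$, one tick inside the spread. Here $\theta^i(1)=0$. An arrival is processed before a simultaneous removal.

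(3) With intensity $\lambda^i(S(t-))$, a dark pool event occurs on side $i$.

**Assumption 2.1.** The suprema $\theta^{i*}=\sup\theta^i$ and $\lambda^{i*}=\sup\lambda^i$ are finite.

Because the trader affects the spread, we construct the events by thinning. Take a Poisson random measure of unit intensity on $[0,T]\times[0,\theta^{i*}]$. An arrival occurs at each atom $(t,u)$ with $u<\theta^i(S(t-))$. Dark pool events are constructed in the same way. The two Brownian motions and the four measures are independent, and $(\mathscr F_t)$ is their augmented filtration. Two strategies that produce the same prices therefore meet the same events.

## 3 The optimal trading problem

### 3.1 Mixed strategies

The following definition states Li's trading rules in words. The price bounds $\underline p^b<\bar p^a$ are integers. As in Definition 4.1 of Li (2014), they apply to the price of the limit being traded.

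**Definition 3.1** (mixed strategy). A mixed strategy $Z$ consists, for $i=a,b$, of

- an adapted, right-continuous, nondecreasing process $Z^i$ with $Z^i(0-)=0$;
- an optional process $\beta^i$ with values in $[0,1]$;
- an adapted càdlàg process $h^i$ with values in $\{0,1\}$.

They act as follows.

(1) $Z^a$ counts shares bought and $Z^b$ shares sold by *ordinary orders*. These are filled in price priority, each share at the price of its limit. A limit arriving at time $t$ is in place before the jump of $Z^i$ at $t$ is filled.

(2) If an arriving limit is removed at once, the previous best limit keeps whatever volume the order leaves it. Otherwise the previous best limit is *displaced*. The trader then *internalizes* $\beta^i(t)Q^i(t-)$ of its shares at its price, and it is replaced by a new limit of volume $\Delta^i$.

(3) Shares are taken only from *tradable* limits. These are ask limits priced below $\bar p^a$ and bid limits priced above $\underline p^b$.

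(4) At a dark pool event on side $i$ with $h^i(t-)=1$, the trader buys ($i=a$) or sells ($i=b$) $\Delta^i$ shares at the mid price of time $t-$. We require $h^ah^b=0$, with $h^a=0$ when $P^b\ge\bar p^a$ and $h^b=0$ when $P^a\le\underline p^b$.

The set of mixed strategies is denoted by $\mathscr Z$.

### 3.2 The reward

Let $I(T)$ be the terminal inventory, $C(T)$ the terminal cash *before premiums*, and $B$ the total number of shares internalized. Normalizing the weight of cash to one, put
$$\xi(Z)=C(T)+F\big(I(T),P^a(T),P^b(T)\big).$$

**Assumption 3.1.** For some constant $r^F$, all $z,z'$ and all prices $p=(p^a,p^b)$,
$$|F(z,p)|\le r^F(1+z^2+|p|^2),\qquad |F(z,p)-F(z',p)|\le r^F(1+|p|)(1+|z|+|z'|)|z-z'|.$$

Assumptions 2.1 and 3.1 are those of Li (2014), and they hold throughout. With the convention $\infty\cdot0=0$, the mixed value is
$$V^{mix}(\epsilon)=\sup_{Z\in\mathscr Z}\mathbb E[\xi(Z)-\epsilon B],\qquad 0\le\epsilon\le\infty .$$
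For $\epsilon=\infty$ this is the supremum over strategies with $B=0$, which is the regular trader's value.

## 4 The optimal switching problem

### 4.1 Switching strategies

On a given side, let $\tau_0=0$ and
$$\tau_{k+1}=\inf\{t>\tau_k:P^i(t)\ne P^i(\tau_k)\}\wedge T.$$
When $\tau_k<T$, we call $[\tau_k,\tau_{k+1})$ a *spell*. The same limit is the best throughout a spell. We usually omit the side index, and $\sum_k$ runs over the spells of both sides.

For $t$ in a spell, let $Y(t)$ be the number of shares the trader has taken from its limit up to and including time $t$. We call $Y$ the *partial fill*. Put $X=Q+Y$. Then
$$X(t)=X(\tau_k)+\sigma^i\big(W^i(t)-W^i(\tau_k)\big),\qquad X(\tau_k)\in\{Q^i_0,\Delta^i\}.$$

Write $X_k,Y_k,Q_k$ for the left limits of $X,Y,Q$ at $\tau_{k+1}$. Let $U_k$ be the total number of shares taken from the limit, including those taken at $\tau_{k+1}$, and set $U_k=0$ if $\tau_k=T$. Let $D_k$ be the event that the limit is displaced. Then $U_k=X_k$ if the limit is removed, and in all cases
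$$Y_k\le U_k\le X_k,\qquad B=\sum_kB_k,\qquad B_k=\mathbf 1_{D_k}(U_k-Y_k). \tag{4.1}$$

**Definition 4.1** (switching strategies). The set $\mathscr A$ of *price switching strategies* consists of the strategies with $Y=0$ on $[0,T)$ on both sides. For $\delta>0$, the set $\mathscr A_\delta$ consists of those for which $Y$ takes values in $\{0,\delta,2\delta,\dots\}$.

The corresponding values are
$$V^{swt}(\epsilon)=\sup_{\mathscr A}\mathbb E[\xi-\epsilon B],\qquad \underline V_\delta(\epsilon)=\sup_{\mathscr A_\delta}\mathbb E[\xi-\epsilon B],$$
$$\overline V_\delta(\epsilon)=\sup_{\mathscr A_\delta}\mathbb E\Big[\xi-\epsilon\sum_k(B_k-\delta)^+\Big].$$

Remark 5.1 checks that $V^{swt}$ is Li's switching value. The other two problems have the same state $(Q^a,Q^b,I,P^a,P^b)$. Their extra action takes $\delta$ shares from a tradable best limit holding more than $\delta$. In $\overline V_\delta$, the first $\delta$ shares of each internalization are free of premium.

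### 4.2 Well-posedness

Put $w=2\max_i\sigma^i\sup_{t\le T}|W^i(t)|$.

**Lemma 4.1.** There is a random variable $K$ with finite moments of all orders such that the following hold for every strategy.

(1) The number of spells, the absolute prices, the processes $X$, the total traded volume and $|\xi|$ are at most $K$.

(2) Lowering the internalized amounts by $y$ shares in total leaves the book unchanged and changes $\xi$ by at most $Ky$.

For any $\bar\sigma$, the same $K$ serves for all $\sigma^a,\sigma^b\le\bar\sigma$.

**Proof.** Let $N$ be the total number of atoms of the four Poisson measures, and consider the ask side. Removing a tradable limit lowers $(\bar p^a-P^a)^+$ by one, and an arrival raises it by at most one. Hence at most $(\bar p^a-P^a_0)^++N$ tradable limits are removed.

Only the noise can remove an untradable limit. Between consecutive arrivals, each such removal after the first requires $\sigma^aW^a$ to fall by a further $\Delta^a$. So there are at most $(N+1)(1+w/\Delta^a)$ such removals.

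Each limit yields at most $Q^a_0+\Delta^a+w$ shares, and there are at most $N$ dark fills. The bid side is symmetric. By Assumption 3.1, every quantity in (1) is bounded by a polynomial in $N$ and $w$.

A displaced limit is replaced whatever is taken from it, so internalization does not affect the book. Assumption 3.1 then gives (2) with another such polynomial. For uniformity, replace $\sigma^i$ by $\bar\sigma$ in $w$. $\square$

## 5 Exact relation between trading and price switching

Fix a strategy and a spell. For rational $r<T$, let $u_r$ be the essential supremum of the $\mathscr F_r$-measurable random variables that are at most $U_k$ almost surely. Outside a null set, $u_r$ is nondecreasing in $r$ and $0\le u_r\le U_k$. Define
$$\underline U_k(t)=\inf\{u_r: r\in\mathbb Q,\ t<r<T\},\qquad t<T.$$
This process is adapted, right-continuous and nondecreasing. It is the regular version of the conditional essential infimum of $U_k$ (Larsson, 2018, Lemma 2.9). It counts the shares that, at time $t$, are certain to be taken from the limit.

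**Definition 5.1** (surprise). The *surprise* of $\alpha\in\mathscr A$ is
$$\Sigma(\alpha)=\sum_k\mathbf 1_{D_k}\big(U_k-\underline U_k(\tau_{k+1}-)\big).$$
We also put
$$\Sigma_\eta=\inf\{\mathbb E\Sigma(\alpha):\alpha\in\mathscr A,\ \mathbb E\xi(\alpha)\ge V^{swt}(0)-\eta\},\qquad \Sigma^*=\lim_{\eta\downarrow0}\Sigma_\eta .$$
The limit is monotone and at most $\mathbb EK$.

**Theorem 5.1.** Under Assumptions 2.1 and 3.1, the following hold.

(1) For every $\epsilon\in[0,\infty]$,
$$V^{mix}(\epsilon)=\sup_{\alpha\in\mathscr A}\mathbb E\big[\xi(\alpha)-\epsilon\,\Sigma(\alpha)\big]. \tag{5.1}$$
In particular, the regular trader's value is the supremum of $\mathbb E\xi$ over switching strategies with zero surprise.

(2) For every $\epsilon\in[0,\infty]$, $\delta>0$ and integer $n\ge1$,
$$V^{swt}(\epsilon)\le\underline V_{n\delta}(\epsilon)\le\underline V_\delta(\epsilon)\le V^{mix}(\epsilon)\le\overline V_\delta(\epsilon)\le\overline V_{n\delta}(\epsilon)\le V^{swt}(0),$$
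and
$$\overline V_\delta(\epsilon)-\underline V_\delta(\epsilon)\le\delta\,\min\big\{\epsilon(\theta^{a*}+\theta^{b*})T,\ \mathbb EK^2\big\}. \tag{5.2}$$

(3) As $\epsilon\downarrow0$,
$$V^{mix}(\epsilon)=V^{swt}(0)-\epsilon\Sigma^*+o(\epsilon).$$
If $\Sigma^*=0$, then $V^{mix}(\epsilon)=V^{swt}(0)$ for all $\epsilon\in(0,\infty]$. If $\Sigma^*>0$, this equality holds for no such $\epsilon$.

Since $0\le\Sigma(\alpha)\le B$, the two bounds in (1.1) are what (5.1) gives when the surprise is replaced by $B$ and by $0$.

### 5.1 Changing the time of partial fills

All shares of one limit have the same price, so moving their execution within the spell can affect only the premium. The next lemma says when this leaves the prices unchanged.

**Lemma 5.1.** Let $Z\in\mathscr Z$. On each side let $Y'$ be an adapted process that is nonnegative, right-continuous and nondecreasing on every spell of $Z$, and zero on spells with an untradable limit. Write $Y'_k=Y'(\tau_{k+1}-)$.

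(1) Let $\rho$ be a stopping time with values in $[0,T]\cup\{\infty\}$. Suppose that $Y'<X$ on $[0,\rho\wedge T)$, and that $Y'_k\le U_k$ whenever $\tau_{k+1}<\rho$. Then there is $Z'\in\mathscr Z$ which, before $\rho$, has partial fill $Y'$ and has the same prices, displacements, dark fills and totals $U_k$ as $Z$. On $\{\rho=\infty\}$ it satisfies $\xi(Z')=\xi(Z)$.

(2) If $Y'_k\le U_k$ almost surely for all spells, the hypotheses of (1) hold with $\rho=\infty$.

**Proof.** (1) Before $\rho$, let $Z'$ use the dark pool orders of $Z$. From the limit of spell $k$, it has taken $Y'(t)$ shares by time $t<\tau_{k+1}$. It takes the remaining $U_k-Y'_k$ shares at $\tau_{k+1}$, by internalization on $D_k$ and by an ordinary order otherwise. From limits that serve no spell, it takes what $Z$ takes, at the same times. From $\rho$ on it does not trade.

These rules are adapted. We check by induction over the finitely many event times that they reproduce the prices of $Z$ and respect price priority.

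- At time $0$, the strategy removes the limits that $Z$ removes and takes $Y'(0)<X(0)$ from the next one.
- Inside a spell, the volume $X-Y'$ is positive. So are its left limits, because $X$ is continuous and $Y'$ is nondecreasing. Any limit arriving inside the spell is removed at once by both strategies. The price therefore stays constant.
- Suppose that $Z$ ends the spell by removal. Then $U_k-Y'_k=X_k-Y'_k$ is exactly the remaining volume. Thus $Z'$ removes the same limits as $Z$, and takes less than the full volume of the next one.
- On $D_k$, the ordinary order is $Y'(\tau_{k+1})<\Delta^i$, so the displacement still occurs. The internalized amount $U_k-Y'_k$ lies between $0$ and the remaining volume $X_k-Y'_k$.
- If the spell ends at $T$ without removal, the volume $X_k-U_k>0$ remains under both strategies.

Equal prices give equal arrivals and dark pool events, which continues the induction. On $\{\rho=\infty\}$ the two strategies trade the same number of shares at every price. Hence $\xi(Z')=\xi(Z)$.

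(2) We must show that $Y'<X$ on each spell. Consider the stopping time
$$\zeta=\inf\{t\in[\tau_k,\tau_{k+1}):Y'(t)\ge X(t)\}\wedge\tau_{k+1}.$$
On $\{\zeta<\tau_{k+1}\}$, right-continuity and (4.1) give
$$X(\zeta)\le Y'(\zeta)\le U_k\le X_k.$$
Thus $W^i(\tau_{k+1})-W^i(\zeta)\ge0$ almost surely. Both stopping times are bounded, so this variable has mean zero and must vanish. Its second moment is $\mathbb E[\tau_{k+1}-\zeta]$. Therefore $\zeta=\tau_{k+1}$ almost surely. $\square$

**Proposition 5.1.** (1) For every $Z\in\mathscr Z$ there is $\alpha\in\mathscr A$ with $\xi(\alpha)=\xi(Z)$ and $\Sigma(\alpha)\le B(Z)$ almost surely.

(2) For every $\alpha\in\mathscr A$ there is $Z\in\mathscr Z$ with $\xi(Z)=\xi(\alpha)$ and $B(Z)=\Sigma(\alpha)$ almost surely.

**Proof.** (1) Apply Lemma 5.1 with $Y'=0$. This gives $\alpha\in\mathscr A$ with the same $\xi$, spells, totals $U_k$ and events $D_k$ as $Z$.

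Let $Y$ be the partial fill of $Z$. For rational $r$, the variable $Y(r)\mathbf 1_{\{\tau_k\le r<\tau_{k+1}\}}$ is $\mathscr F_r$-measurable and at most $U_k$. It is therefore at most $u_r$. Letting $r\downarrow t$ gives $Y(t)\le\underline U_k(t)$ throughout the spell. Hence $Y_k\le\underline U_k(\tau_{k+1}-)$, and (4.1) gives $B(Z)\ge\Sigma(\alpha)$.

(2) Apply Lemma 5.1 to $\alpha$, with $Y'=\underline U_k$ on spell $k$. This is allowed because $0\le\underline U_k\le U_k$, and $U_k=0$ for an untradable limit. By (4.1), the new strategy internalizes exactly $\Sigma(\alpha)$ shares. $\square$

### 5.2 Proof of Theorem 5.1

(1) The two parts of Proposition 5.1 give the two inequalities in (5.1).

(2) The first three inequalities follow from $\mathscr A\subset\mathscr A_{n\delta}\subset\mathscr A_\delta\subset\mathscr Z$. The last follows from (5.1) with $\epsilon=0$.

Given $Z\in\mathscr Z$, apply Lemma 5.1 with $Y'=\delta\lfloor Y/\delta\rfloor$. The new strategy belongs to $\mathscr A_\delta$ and has the same $\xi$. Its internalized amounts satisfy $B'_k\le B_k+\delta$, so $(B'_k-\delta)^+\le B_k$. This proves $V^{mix}\le\overline V_\delta$.

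If $Z\in\mathscr A_\delta$, rounding $Y$ down to a multiple of $n\delta$ gives $B'_k\le B_k+(n-1)\delta$. Hence $(B'_k-n\delta)^+\le(B_k-\delta)^+$, which proves $\overline V_\delta\le\overline V_{n\delta}$.

For (5.2), take $Z\in\mathscr A_\delta$. Charging the full premium costs at most $\epsilon\delta$ more per arrival, and the expected number of arrivals is at most $(\theta^{a*}+\theta^{b*})T$. This gives the first bound. Alternatively, lower each $B_k$ to $(B_k-\delta)^+$. The full premium on the lowered amounts is the premium charged in $\overline V_\delta$, and $\xi$ changes by at most $\delta K^2$ by Lemma 4.1. This gives the second bound.

(3) For finite $\epsilon>0$ and any $\eta>0$, formula (5.1) gives
$$\min\{\eta,\epsilon\Sigma_\eta\}\le V^{swt}(0)-V^{mix}(\epsilon)\le\eta+\epsilon\Sigma_\eta .$$
On the right, let $\eta\downarrow0$. On the left, divide by $\epsilon$, let $\epsilon\downarrow0$, and then let $\eta\downarrow0$. This proves the expansion. The same inequalities prove the last two claims for finite $\epsilon$. When $\Sigma^*>0$, the case $\epsilon=\infty$ follows by monotonicity.

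Suppose that $\Sigma^*=0$. By Proposition 5.1(2), there are mixed strategies with $\mathbb E\xi\to V^{swt}(0)$ and $\mathbb EB\to0$. Cancel their internalization. By Lemma 4.1, the expected loss is at most
$$\mathbb E[KB]\le(\mathbb EK^3\,\mathbb EB)^{1/2}\to0.$$
Hence $V^{mix}(\infty)=V^{swt}(0)$. $\square$

**Remark 5.1.** Li's switching controls differ from $\mathscr A$ in two details, neither of which affects the value.

First, at an arrival they allow taking the new limit together with part of the old one, with the premium paid on that part. Lemma 5.1 with $Y'=0$ postpones this part without increasing the premium.

Second, they allow internalizing only a fraction less than one. By Lemma 4.1(2), fractions tending to one give the same supremum.

## 6 The gaps for the linear reward

In this section $F(z,p)=\nu z$ for a constant $\nu$, which is Li's first reward criterion. The initial cash and inventory only add a constant, and we set them to zero.

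The *margin* of a share is $\nu-p$ if it is bought at price $p$, and $p-\nu$ if it is sold. Thus $\xi$ is the sum of the margins of all shares traded. Put
$$G=V^{swt}(0)-V^{swt}(\infty),\qquad \sigma=\sigma^a\vee\sigma^b,\qquad \theta^*=\theta^{a*}\vee\theta^{b*},$$
$$m=\max\big\{0,\ \nu-2-(P^b_0\wedge\underline p^b),\ (P^a_0\vee\bar p^a)-2-\nu\big\},$$
$$g(\sigma)=\tfrac23\,T^{3/2}\sigma\sqrt{2\log(1/\sigma)}.$$
In limits as $\sigma\to0$, all parameters other than the volatilities are fixed.

**Theorem 6.1.** Let the reward be linear, let $\epsilon\in(0,\infty]$, and put $\mu=\epsilon\wedge m$.

(1) For every $\bar\sigma$ there is $\kappa>0$, independent of $\epsilon$ and of the volatilities, such that for $\sigma\le\bar\sigma$,
$$V^{mix}(\epsilon)\le V^{swt}(0)-\kappa\,(\epsilon\wedge1)(\sigma^a\wedge\sigma^b)\,G^3 .$$
In particular, the upper bound in (1.1) is attained if and only if $G=0$.

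(2) As $\sigma\to0$,
$$V^{mix}(\epsilon)\ge V^{swt}(0)-\big(\mu\theta^*+o(1)\big)g(\sigma).$$

(3) Suppose that $\bar p^a-1\le\nu\le\underline p^b+1$, so that no tradable limit has negative margin. Suppose also that $Q^i_0\le\Delta^i$ for $i=a,b$. Then, as $\sigma\to0$,
$$V^{swt}(\epsilon)\ge\frac{\mu+1}{2\mu+1}\,V^{swt}(0)-O(\sigma).$$

For example, let $\sigma^a=\sigma^b\to0$ in a book where $G$ stays bounded away from zero. By (1) and (2), the right to internalize without premium is worth $\sigma^{1+o(1)}$ to a mixed trader, although it is worth $G$ to a switching trader.

### 6.1 Separating the premium

Call a limit *profitable* if it is tradable and has positive margin. At most one of the two best limits is profitable, because $P^b<P^a$. Let $c_k$ be the margin of the limit of spell $k$ if it is profitable, and $0$ otherwise. Enlarge $K$ so that it also bounds $\sum_k(1+c_k)(1+X_k)$.

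For a strategy $Z$, change $\beta$ so that displaced profitable limits are internalized in full and other limits not at all. Let $R(Z)$ be the resulting value of $\mathbb E\xi$, and put
$$L_\epsilon(Z)=\mathbb E\sum_k\mathbf 1_{D_k}(c_k\wedge\epsilon)Q_k .$$
Internalization does not affect the book. At premium $\epsilon$, the best choice of $\beta$ earns $(c_k-\epsilon)^+Q_k$ at a displacement, and $(c_k-\epsilon)^+=c_k-c_k\wedge\epsilon$. Therefore
$$V^{mix}(\epsilon)=\sup_{Z\in\mathscr Z}\big(R(Z)-L_\epsilon(Z)\big). \tag{6.1}$$
The same formula over $\mathscr A$ gives $V^{swt}(\epsilon)$, and over $\mathscr A_\delta$ it gives $\underline V_\delta(\epsilon)$. By Theorem 5.1, $R(Z)\le V^{swt}(0)$ for all $Z$.

Let $\Omega_0=\{w<\min_i(Q^i_0\wedge\Delta^i)\}$. Gaussian tails and the Cauchy–Schwarz inequality give
$$\mathbb E[K\mathbf 1_{\Omega_0^c}]=O(\sigma),\qquad \mathbb E[Kw]=O(\sigma). \tag{6.2}$$
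On $\Omega_0$ no untradable limit is removed. Hence $P^b\ge P^b_0\wedge\underline p^b$ and $P^a\le P^a_0\vee\bar p^a$ at all times. It follows that
$$\text{on }\Omega_0,\text{ both best limits have margin at most } m \text{ whenever } S\ge2. \tag{6.3}$$

### 6.2 Proof of Theorem 6.1

(1) If $G=0$, all the values coincide by (1.1) and monotonicity in $\epsilon$. Suppose that $G>0$, and let $Z$ satisfy $R(Z)\ge V^{swt}(0)-G/2$. Let $A$ be the event that some profitable limit is displaced.

Apply Lemma 5.1 with $Y'=0$ and cancel all internalization. This gives a regular switching strategy which forgoes only the shares of displaced limits. Thus
$$V^{swt}(\infty)\ge R(Z)-\mathbb E\sum_k\mathbf 1_{D_k}c_kX_k\ge R(Z)-\big(\mathbb EK^2\,\mathbb P(A)\big)^{1/2}.$$
Hence $\mathbb P(A)\ge\pi:=G^2/(4\mathbb EK^2)$. In particular $\theta^*>0$.

Next we show that no strategy can keep a queue small for long. For $x>0$, let
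$$\phi(q)=x^2-\big((x-q)^+\big)^2,\qquad q\ge0.$$
This function is $C^1$ and nondecreasing, takes values in $[0,x^2]$, and has $\phi''=-2\cdot\mathbf 1_{\{q<x\}}$ almost everywhere. Apply the Itô–Meyer formula to $\phi(Q)$ on a spell, where $dQ=\sigma^idW^i-dY$. The terms coming from $Y$ are nonpositive, so
$$(\sigma^i)^2\,\mathbb E\int_{\tau_k}^{\tau_{k+1}}\mathbf 1_{\{Q(t)<x\}}dt\le x^2\,\mathbb P(\tau_k<T).$$
Sum over the spells and use the compensation formula. The expected number of arrivals that find their side's queue below $x$ is at most
$$\theta^*x^2\,\mathbb EK/(\sigma^a\wedge\sigma^b)^2.$$

Choose $x$ so that this equals $\pi/2$. With probability at least $\pi/2$, a profitable limit is then displaced while it holds at least $x$ shares. Let $c_*\in(0,1]$ be the smallest nonzero distance from $\nu$ to an integer. Then
$$L_\epsilon(Z)\ge(c_*\wedge\epsilon)\,x\,\pi/2\ge\kappa\,(\epsilon\wedge1)(\sigma^a\wedge\sigma^b)G^3$$
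for a suitable $\kappa>0$.

Every other strategy has $R(Z)<V^{swt}(0)-G/2$. Since $G\le2\mathbb EK$ and $\sigma\le\bar\sigma$, decreasing $\kappa$ covers these strategies too. Now apply (6.1).

(2) Choose $\alpha\in\mathscr A$ with $R(\alpha)\ge V^{swt}(0)-\sigma$. We may assume that it internalizes as in the definition of $R$ and removes a profitable best limit at $T$. Then $U_k=X_k$ on every profitable spell.

Fix $\eta\in(0,1)$ and define the barrier
$$\gamma(t)=\sigma\sqrt{2(1+\eta)(T-t+\eta)\log(1/\sigma)}.$$
On profitable spells put
$$Y'(t)=\sup_{\tau_k\le s\le t}\big(X(s)-\gamma(s)\big)^+,$$
and on other spells put $Y'=0$. On a profitable spell,
$$X(t)-Y'(t)=\min\Big\{X(t),\ \min_{\tau_k\le s\le t}\big(\gamma(s)+X(t)-X(s)\big)\Big\}\le\gamma(t). \tag{6.4}$$

Let $\rho$ be the first $t\le T$ such that $\sigma(W^i(s)-W^i(t))\ge\gamma(s)$ for some $s\le t$ and some $i$. Put $\rho=\infty$ if there is no such time. Before $\rho$, the minimum in (6.4) is positive. Thus $Y'<X$ before $\rho$, and $Y'_k\le U_k$ whenever $\tau_{k+1}<\rho$. Let $Z'$ be the strategy given by Lemma 5.1(1).

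To bound $\mathbb P(\rho\le T)$ we use the Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1). It states that a continuous centered Gaussian process $\Xi$ on a compact set, with variances at most one, satisfies
$$\mathbb E\sup\Xi<\infty,\qquad \mathbb P\big(\sup\Xi>\mathbb E\sup\Xi+u\big)\le \exp(-u^2/2)\quad(u>0).$$
Apply it to $(W^i(s)-W^i(t))/\sqrt{T-s+\eta}$ on $\{0\le s\le t\le T\}$. This process does not depend on $\sigma$, so
$$\mathbb P(\rho\le T)\le\sigma^{1+\eta+o(1)}.$$
By Hölder's inequality, $\mathbb E[K\mathbf 1_{\{\rho\le T\}}]=o(\sigma)$. Hence $R(Z')\ge V^{swt}(0)-O(\sigma)$. Also, displacements from time $\rho$ on contribute $o(\sigma)$ to $L_\epsilon(Z')$.

By (6.4), a profitable limit displaced at a time $t<\rho$ holds at most $\gamma(t)$ shares. At most one side is profitable at any time, and arrivals require $S\ge2$. The compensation formula, with (6.2) and (6.3), gives
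$$L_\epsilon(Z')\le\mu\theta^*\int_0^T\gamma(t)\,dt+O(\sigma).$$
The ratio $\int_0^T\gamma\,dt/g(\sigma)$ does not depend on $\sigma$ and tends to $1$ as $\eta\downarrow0$. Since $\sigma=o(g(\sigma))$, the claim follows from (6.1).

(3) Choose $\alpha\in\mathscr A$ with $R(\alpha)\ge V^{swt}(0)-\sigma$, internalizing as in the definition of $R$. We may assume that it removes all tradable limits at $T$ and accepts no dark fill with negative margin. Every trade then contributes a nonnegative amount to $\xi(\alpha)$.

Suppose that a profitable ask limit at price $p$ is displaced. Its *partner* is the first ask limit at price $p-1$ to be removed afterwards. One exists because of the trade at $T$. A limit at $p-1$ must be removed before the ask returns to $p$, so different displacements have different partners. Define partners on the bid side in the same way.

The displaced limit has $X_k\le\Delta^i+w$. Its partner has margin $c_k+1$ and yields at least $\Delta^i-w\ge X_k-2w$ shares. The pair therefore contributes at least
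$$(2c_k+1)X_k-2(c_k+1)w$$
to $\xi(\alpha)$. On $\Omega_0\cap D_k$ we have $c_k\wedge\epsilon\le\mu$ by (6.3), and hence
$$\frac{c_k\wedge\epsilon}{2c_k+1}\le\frac{c_k\wedge\epsilon}{2(c_k\wedge\epsilon)+1}\le\frac{\mu}{2\mu+1}.$$
For a switching strategy $Q_k=X_k$. Summing over the pairs and using (6.2), we obtain
$$L_\epsilon(\alpha)\le\frac{\mu}{2\mu+1}R(\alpha)+O(\sigma).$$
The version of (6.1) over $\mathscr A$ completes the proof. $\square$

### 6.3 A book that attains the constants

Take $\theta>0$ and integers $m\ge1$ and $\nu>m+2$. Let
$$\sigma^a=\sigma^b=\sigma,\qquad Q^i_0=\Delta^i=1,\qquad \lambda^a=\lambda^b=\theta^b=0,\qquad \theta^a(s)=\theta\,\mathbf 1_{\{s\ge2\}},$$
$$\bar p^a=\nu,\qquad \underline p^b=\nu-1,\qquad P^a_0=\nu-m,\qquad P^b_0=\nu-m-2 .$$
This $m$ agrees with the constant defined above, and the hypotheses of Theorem 6.1(3) hold. Put
$$V_0=\tfrac12m(m+1)+(2m+1)\theta T.$$

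**Proposition 6.1.** In this book, fix $\epsilon\in(0,\infty]$ and put $\mu=\epsilon\wedge m$. As $\sigma\to0$:

(1) $V^{swt}(0)=V_0+O(\sigma)$.

(2) $V^{swt}(\epsilon)\le V_0-\mu\theta T+O(\sigma)$. If $1/\delta$ is not an integer and $r=1-\delta\lfloor1/\delta\rfloor$, then $\underline V_\delta(\epsilon)\le V_0-r\mu\theta T+O(\sigma)$.

(3) $V^{swt}(0)-V^{mix}(\epsilon)=(1+o(1))\,\mu\theta\,g(\sigma)$.

**Proof.** The bid is never tradable. Write $M=\nu-P^a$. On $\Omega_0$ the bid price is constant, $0\le M\le m+1$, and $S=m+2-M$.

Call the times of the atoms of the ask arrival measure *candidates*. They form a Poisson process of rate $\theta$. A candidate is *good* if it displaces a limit of margin $m$. Let $n(Z)$ be the expected number of candidates that are not good.

On $\Omega_0$, consider a candidate $t$ with $M(t-)=j$. Let $y_t$ be the sum of the margins of the limits it creates, and let $d_t=2m+1-y_t$. There are three cases.

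| Case | $y_t$ | $d_t$ |
|---|---|---|
| $j\le m$, displacement | $2j+1$ | $2(m-j)$ |
| $j\le m$, arriving limit removed at once | $j+1$ | $2m-j\ge m$ |
| $j=m+1$, no arrival | $0$ | $2m+1$ |

Thus $d_t=0$ at good candidates and $d_t\ge1$ at the others. The initial tradable limits have margins $1,\dots,m$, and each limit yields at most $1+w$ shares. Therefore, uniformly in $Z$,
$$R(Z)\le V_0-\mathbb E\Big[\mathbf 1_{\Omega_0}\sum_td_t\Big]+O(\sigma)\le V_0-n(Z)+O(\sigma). \tag{6.5}$$

(1) The upper bound follows from (6.5). For the lower bound, let the trader internalize every displaced tradable limit. Let him remove the best ask limit once it has had margin $m+1$ for a time $\sigma$, and remove all tradable limits at $T$.

Suppose that $\Omega_0$ occurs and no two candidates lie within $\sigma$ of each other. Then all candidates are good, and each profitable limit yields at least $1-w$ shares. Given $l$ candidates, two lie within $\sigma$ of each other with probability at most $l^2\sigma/T$. The reward is always nonnegative, so its mean is at least $V_0-O(\sigma)$.

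(2) Let $Z\in\mathscr A_\delta$. On $\{w<\delta-r\}$ we have
$$Y<X\le1+w<\delta(\lfloor1/\delta\rfloor+1).$$
Hence $Y\le1-r$ and $Q\ge r-w$. The complementary event has probability smaller than any power of $\sigma$. For $Z\in\mathscr A$, the bound $Q\ge r-w$ holds with $r=1$.

On $\Omega_0$, a displacement from margin $j$ therefore contributes to $\sum_td_t$ and to the sum defining $L_\epsilon$ a total of at least
$$2(m-j)+(j\wedge\epsilon)(r-w)\ge r\mu-mw .$$
Any other candidate has $d_t\ge m\ge r\mu$. Both claims now follow from (6.1) and (6.5).

(3) Theorem 6.1(2) gives one inequality. For the other, choose $Z$ with $R(Z)-L_\epsilon(Z)\ge V^{mix}(\epsilon)-\sigma$. By Theorem 6.1(2), part (1) and (6.5),
$$n(Z)=O(g(\sigma)). \tag{6.6}$$

Fix $\eta\in(0,1)$, and for $t<T$ define
$$\chi(t)=(1-\eta)\sigma\sqrt{2(T-t)\log(1/\sigma)},\qquad A_t=\{M(t)=m,\ Q^a(t)\le\chi(t)\}.$$
Put $u=t+(1-\eta)(T-t)$. Let $E_t$ be the event that $\sigma(W^a(u)-W^a(t))<-\chi(t)$, that there is no candidate in $(t,u]$, and that there is a candidate in $(u,T)$. This event is independent of $\mathscr F_t$. For fixed $t$, the Gaussian tail gives
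$$\mathbb P(E_t)=\sigma^{1-\eta+o(1)}.$$

On $A_t\cap E_t$, the best ask limit is removed by time $u$, whatever the trader does. The next candidate then finds $M\le m-1$ and is not good. Hence $\mathbb P(A_t)\mathbb P(E_t)\le n(Z)$. By (6.6), $\mathbb P(A_t)\to0$ for every $t<T$.

At any candidate $t$,
$$\mathbf 1_{\{t\text{ good}\}}Q^a(t-)\ge\chi(t)\Big(1-\mathbf 1_{\{t\text{ not good}\}}-\mathbf 1_{\{M(t-)=m,\ Q^a(t-)\le\chi(t)\}}\Big).$$
Sum over the candidates. The compensation formula and dominated convergence give
$$L_\epsilon(Z)\ge\mu\theta\int_0^T\chi(t)\big(1-\mathbb P(A_t)\big)dt-\mu\,\chi(0)\,n(Z)=(1-\eta-o(1))\,\mu\theta\,g(\sigma).$$
Finally, $V^{mix}(\epsilon)\le V^{swt}(0)-L_\epsilon(Z)+\sigma$. Letting $\eta\downarrow0$ completes the proof. $\square$

**Corollary 6.1.** (1) For each $\epsilon\in(0,\infty]$, both inequalities in (1.1) are strict in this book when $\sigma$ is small.

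(2) The constant in Theorem 6.1(2) is attained.

(3) For the regular trader and each integer $m\ge1$, the factor $(m+1)/(2m+1)$ in Theorem 6.1(3) cannot be increased. Hence $1/2$ is the best factor valid for all $m$.

(4) For $0<\epsilon<\infty$, the constant $\epsilon(\theta^{a*}+\theta^{b*})T$ in (5.2) cannot be multiplied by a universal number less than one, even if $\delta$ is required to be small.

**Proof.** Claims (1) and (2) are immediate from Proposition 6.1. For (3), let $\sigma\to0$ and then $\theta\to\infty$. The ratio $(V_0-m\theta T)/V_0$ tends to $(m+1)/(2m+1)$.

For (4), take $m\ge\epsilon$. Since $\overline V_\delta(\epsilon)\ge V^{mix}(\epsilon)\to V_0$, Proposition 6.1(2) gives
$$\liminf_{\sigma\to0}\big(\overline V_\delta(\epsilon)-\underline V_\delta(\epsilon)\big)\ge r\epsilon\theta T.$$
For any integer $n\ge1$, the ratio $r/\delta$ tends to $1$ as $\delta\downarrow1/n$. $\square$
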